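\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}

\def\T{\mathrm{T}}
\def\dist{\mathrm{dist}}
\def\bX{\mathbf{X}}
\def\by{\mathbf{y}}
\def\bu{\mathbf{u}}
\def\bb{\mathbf{b}}
\def\be{\mathbf{e}}
\def\bx{\mathbf{x}}
\def\bmu{\boldsymbol{\mu}}
\def\St{\mathbb{V}_{p,d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{\bf A Short Proof of the Convergence Rate for Dynamic Principal Component Analysis in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic principal component analysis estimates the leading eigenspace of a covariance matrix that changes with time. For high-dimensional curves observed with noise at discrete times, Hu and Yao (2024) proposed a two-step estimator and stated its convergence rate under $l_q$ sparsity, $0\le q\le1$. We give a short, self-contained proof of this rate. Conditioning on the sampling times reduces the stochastic analysis to three bounds on the smoothing weights, and the dependence on $q$ comes from counting the relevant variables. The original statement needs a qualification: we show that it is false if the first step is read as an unrestricted global minimization. We prove the rate when that step is restricted to an $l_1$ ball, which for a suitable penalty yields a local minimizer of the original problem. We also prove it for the unmodified estimator under the selection condition used in the original argument. For $q>0$ the proof gives a better exponent.
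\end{abstract}

\section{Introduction}\label{sec:intro}

Principal component analysis (PCA) summarizes a random vector by the leading eigenvectors of its covariance matrix. When the vector is recorded over time, these eigenvectors may move, and estimating them at each time is called dynamic PCA. Ordinary PCA can be inconsistent when the dimension $p$ is comparable to the sample size $n$ \citep{jl}, so sparsity is usually assumed.

\citet{hy}, henceforth HY, combine local linear smoothing with an $l_1$ penalty, then threshold the solution and refit. Their main result, Theorem~1, concerns $n$ subjects observed at $\bar m$ random times on average. For bandwidth $h$, it bounds the subspace error at a fixed time by $O_p(\delta^{1-q/2})$, where
\begin{equation}\label{eq:delta}
\delta=\left(\frac{\log p}{n\bar mh}+\frac{\log p}{n}\right)^{1/2}+h^2 .
\end{equation}
Their argument splits the covariance error into six terms and takes unconditional expectations of weights that depend on all the sampling times. This calls for separate moment and concentration lemmas. A further lemma converts the covariance error into a subspace error, and HY single out the $l_q$ norm of the penalized estimator as a difficulty. The proofs of these lemmas are placed in a supplement. Our comparisons and numbering refer to the text and appendix of the arXiv version.

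The tools used below are known. The curvature and alignment inequalities for principal subspaces appear in \citet{vl}, and \citet{vclr} select variables by thresholding the diagonal of an estimated projection. Analyzing a smoother through its weights is classical \citep[Section~1.6]{tsy}, and \citet{bhh} do so for functional data on a common grid. The use of convexity to bound dependent sums goes back to \citet{hoe}. For random sampling times, the closest concentration results are those of \citet{glqw}, who assume a Lipschitz kernel and a bounded number of times per subject in each small cell. Side constraints on the $l_1$ norm are standard in nonconvex estimation \citep{lw}, and \citet{jv} use one for static sparse PCA.

In this work, we obtain the rate by a direct argument that uses none of the lemmas of HY. First, we condition on the sampling times. The subjects are then independent, and Jensen's inequality removes the dependence within each subject. One calculation covers means, second moments, measurement errors and both sampling designs. Second, the minimum signal condition of the theorem leaves only $O(\gamma^{-q/2})$ relevant variables, where $\gamma$ is the threshold. This is the familiar count of large coordinates in an $l_q$ ball \citep[see, e.g.,][]{nrwy}. Third, the refit then has so few variables that the Cauchy--Schwarz inequality bounds its error by $O_p(\delta\gamma^{-q/2})$. The $l_q$ norm of the estimator is never needed, and exponential concentration serves only to select variables.

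We do not prove the printed statement verbatim, because it is false for an unrestricted global minimizer in the first step, even when $p=n$. Theorem~\ref{thm:irr} gives its full conclusion under either of two qualifications of that step, and we account for each difference in the hypotheses after stating it.

Section~\ref{sec:model} describes the model and the estimator. Section~\ref{sec:theory} states the rates, and Section~\ref{sec:counter} gives the counterexamples. All proofs are in the Appendix.

\section{Dynamic principal subspaces with sparsity}\label{sec:model}

\subsection{Model and smoothing}

For a matrix $A$, let $\|A\|_F$, $\|A\|_1$ and $\|A\|_\infty$ be the entrywise $l_2$, $l_1$ and $l_\infty$ norms, and let $\langle A,B\rangle=\mathrm{Tr}(A^\T B)$. The coordinate vectors are $\be_j$. The letters $c,C$ denote positive constants that do not depend on $n$ or $p$ and may change between occurrences. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$.

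Let $\bX_1,\dots,\bX_n$ be independent copies of a process $\bX$ on $[0,1]$ with values in $\mathbb R^p$, $p\ge2$. Its mean at time $s$ is $\bmu(s)$ and its covariance matrix is $\Sigma(s)=(\sigma_{jk}(s))$. We observe the vectors $\by_{il}$ with coordinates
\[
y_{ijl}=X_{ij}(t_{il})+\epsilon_{ijl},\qquad i\le n,\quad j\le p,\quad l\le m_i .
\]
The errors are i.i.d.\ with mean zero and variance $\sigma^2$. Curves, errors and sampling times are mutually independent. Put $N=\sum_im_i=n\bar m$.

Fix $t\in[0,1]$, possibly an endpoint, and omit it from the notation. For a kernel $K$, let $z_{il}=(t_{il}-t)/h$. The local linear weights are
\begin{equation}\label{eq:w}
w_{il}=\frac{K(z_{il})}{Nh}\,\frac{S_2-S_1z_{il}}{S_0S_2-S_1^2},
\qquad S_r=\frac1{Nh}\sum_{i,l}K(z_{il})z_{il}^r .
\end{equation}
They vanish when $|t_{il}-t|>h$, and they satisfy
\begin{equation}\label{eq:repro}
\sum_{i,l}w_{il}=1,\qquad \sum_{i,l}w_{il}(t_{il}-t)=0 .
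\end{equation}
The smoothed mean and covariance are $\hat\bmu=\sum_{i,l}w_{il}\by_{il}$ and $\hat\Sigma=\sum_{i,l}w_{il}\by_{il}\by_{il}^\T-\hat\bmu\hat\bmu^\T$. The latter estimates $\Gamma=\Sigma+\sigma^2I_p$, and we denote its error by $W=\hat\Sigma-\Gamma$.

\subsection{Sparsity and the two-step estimator}

Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $\bu_k$. The target $U=(\bu_1,\dots,\bu_d)$ lies in $\St=\{V\in\mathbb R^{p\times d}:V^\T V=I_d\}$. Write $\Pi=UU^\T$ and $J=\{j:\Pi_{jj}>0\}$. For some $q\in[0,1]$ we assume throughout that
\begin{equation}\label{eq:sparse}
\max_{k\le d}\sum_{j=1}^p|U_{jk}|^q\le R_q ,
\end{equation}
with the convention $0^0=0$. The numbers $d$ and $R_q$ are bounded.

For a penalty level $\rho\ge0$, define
\[
F(V)=-\langle\hat\Sigma,VV^\T\rangle+\rho\|V\|_1 .
\]
HY obtain an initial estimator $\hat U^0$ by minimizing $F$ over $\St$. With $\hat\Pi^0=\hat U^0(\hat U^0)^\T$ and a threshold $\gamma>0$, they select $\hat J=\{j:\hat\Pi^0_{jj}\ge\gamma\}$. The final estimator $\hat U$ is any global minimizer of $F$ among the $V\in\St$ whose rows outside $\hat J$ vanish. Its error is
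\[
\dist(U,\hat U)=2^{-1/2}\|\hat U\hat U^\T-\Pi\|_F .
\]

\section{Theoretical results}\label{sec:theory}

Since $\dist(U,\hat U)\le d^{1/2}$, the rate has no content along subsequences on which $\delta$ stays away from zero. We therefore assume $\delta\to0$. The following conditions are Assumptions 1, 2, 3 and 5 of HY, with the uniformity of the constants made explicit.

\begin{assumption}\label{a:gap}
The eigengap $g=\lambda_d-\lambda_{d+1}$ is at least $c$.
\end{assumption}

\begin{assumption}\label{a:tail}
For all $j$ and $s$, $E\exp\{cX_j^2(s)\}\le C$. Also $E\exp(c\epsilon_{ijl}^2)\le C$.
\end{assumption}

\begin{assumption}\label{a:smooth}
All $\mu_j$ and $\sigma_{jk}$ have second derivatives bounded by $C$ on $[0,1]$.
\end{assumption}

\begin{assumption}\label{a:kernel}
$K$ is a bounded symmetric density that vanishes outside $[-1,1]$.
\end{assumption}

The tuning parameters and the signal are required to satisfy
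\begin{equation}\label{eq:tune}
\rho\lesssim\delta,\qquad \delta\lesssim\gamma\lesssim\delta^{1/2},\qquad \min_{j\in J}\Pi_{jj}\ge2\gamma .
\end{equation}
HY use the last inequality for variable selection. It also limits the size of $J$, and this is the only place where the exponent $q/2$ arises.

\begin{lemma}\label{lem:support}
Suppose that $\min_{j\in J}\Pi_{jj}\ge2\gamma$. Then $|J|\le dR_q(2\gamma)^{-q/2}$. Moreover, $\hat J=J$ whenever $\|\hat\Pi^0-\Pi\|_F^2\le\gamma/6$.
\end{lemma}

\subsection{Rate of convergence under the irregular design}

We need only part of Assumptions 6 and 7 of HY. In particular, the sampling density need not be smooth.

\begin{assumption}\label{a:irr}
The $t_{il}$ are i.i.d.\ with a density $f$ satisfying $c\le f\le C$ on $[0,1]$, and $\max_im_i\le C\bar m$.
\end{assumption}

\begin{theorem}\label{thm:irr}
Suppose that Assumptions \ref{a:gap}--\ref{a:irr} and \eqref{eq:tune} hold, together with one of the following.
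\begin{itemize}
\item[(i)] $\hat U^0$ minimizes $F$ over $\{V\in\St:\|V\|_1\le L\}$, where $L\ge dR_q$ and $L^2\delta=o(\gamma)$, and $\log p=O(n^\tau)$ for some $\tau<1$.
\item[(ii)] $\hat U^0\in\St$ is any estimator with $P(\|\hat\Pi^0-\Pi\|_F<\gamma)\to1$.
\end{itemize}
Then $P(\hat J=J)\to1$ and $\dist(U,\hat U)=O_p(\delta\gamma^{-q/2})$. In particular,
\[
\dist(U,\hat U)=O_p\left[\left\{\left(\frac{\log p}{n\bar mh}+\frac{\log p}{n}\right)^{1/2}+h^2\right\}^{1-q/2}\right].
\]
\end{theorem}

The hypotheses differ from the printed ones in three respects.

First, HY write $\gamma^2=O(\delta)$. Some lower bound is needed, since otherwise $\rho$ and $\gamma$ could both be negligible and the procedure would be ordinary PCA. The error bound in their Lemma~1 points to $\gamma\asymp\delta^{1/2}$, which \eqref{eq:tune} includes. For this choice we obtain $O_p(\delta^{1-q/4})$, which is faster than the stated rate when $q>0$. There is no conflict with the minimax bounds of \citet{vl}, because the minimum signal condition shrinks the parameter space.

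Second, the initial estimator is qualified. Condition (ii) is the hypothesis $\gamma>\|\hat\Pi^0-\Pi\|_F$ of Lemma~1 of HY, which their proof of Theorem~1 imports through their Lemma~3. Case (ii) thus gives their conclusion for their unmodified estimator, under the conditions their proof invokes. Case (i) assumes nothing about the initial error and proves that selection succeeds. With $\gamma\asymp\delta^{1/2}$, any radius $L\to\infty$ with $L=o(\delta^{-1/4})$ will do, so $R_q$ need not be known. Proposition~\ref{prop:global} shows that the constraint cannot be dropped.

Third, Assumption~4 of HY, namely $\log p=o(n/\bar m+nh)$, is not needed in case (ii) and is replaced by $\log p=O(n^\tau)$ in case (i). Their assumption and $\delta\to0$ give, for large $n$,
\[
\log p\le\min(n\bar mh,\ n/\bar m+nh)\le2nh^{1/2}.
\]
Our condition therefore follows from theirs whenever $h=O(n^{-c})$, the regime they describe as typical. Proposition~\ref{prop:growth} shows that their assumption alone does not suffice.

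For a suitable penalty of order $\delta$, the constraint in case (i) is inactive. The rate then holds for a local solution of the original problem.

\begin{corollary}\label{cor:local}
In case (i), take $L=2dR_q$. For each $\alpha>0$ there is a constant $C_\alpha$ such that, if $\rho\ge C_\alpha\delta$ and $n$ is large, then with probability at least $1-\alpha$ the matrix $\hat U^0$ is a local minimizer of $F$ on the whole of $\St$.
\end{corollary}

The phase transition of HY follows by substitution in \eqref{eq:delta}. If $\bar m\lesssim(n/\log p)^{1/4}$ and $h\asymp(\log p/N)^{1/5}$, then $\delta\asymp(\log p/N)^{2/5}$. If $1/\bar m\lesssim h\lesssim(\log p/n)^{1/4}$, then $\delta\asymp(\log p/n)^{1/2}$.

\subsection{Rate of convergence under the common design}

The same proof covers a grid shared by all subjects. For their Theorem~2, HY bound the grid spacings from above and $\bar mh$ from below. This does not keep the denominator in \eqref{eq:w} from vanishing, so we impose the usual stability condition on the weights.

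\begin{assumption}\label{a:common}
The times $t_{il}=t_l$, $l\le m$, are nonrandom, the weights \eqref{eq:w} are well defined, and $\sum_{i,l}|w_{il}|\le C$.
\end{assumption}

If the grid covers $[0,1]$ with spacings of exact order $1/m$ and $K$ is bounded below near zero, the last inequality holds whenever the weights are defined. We check this in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:common}
Theorem~\ref{thm:irr} remains true with Assumption~\ref{a:common} in place of Assumption~\ref{a:irr}, and the condition $\log p=O(n^\tau)$ may then be omitted.
\end{theorem}

\section{Counterexamples}\label{sec:counter}

The penalty on a unit vector is at most $\rho p^{1/2}$, while noise alone gives $\hat\Sigma$ an eigenvalue of order at least $p/(Nh)$. For large $p$, a global minimizer therefore follows the noise.

\begin{proposition}\label{prop:global}
Let $d=1$ and $\bX(s)=\xi\be_1$, where $\xi$ and the errors are standard normal. Suppose that Assumptions \ref{a:kernel} and \ref{a:irr} hold, $p\gtrsim(Nh)^2$, $\log p=O(n^\tau)$ with $\tau<1$, $\rho\lesssim\delta$ and $\delta=o(\gamma)$. If $\hat U^0$ is a global minimizer of $F$ on $\mathbb V_{p,1}$, then $\hat\Pi^0_{11}=O_p(\delta)$. Hence, with probability tending to one, either $\hat J$ is empty and the refit does not exist, or $\dist(U,\hat U)=1$.
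\end{proposition}

For example, take uniform sampling times, $m_i=2$, $\rho\asymp\delta$ and $\gamma\asymp\delta^{1/2}$, with $(h,p)=(n^{-1/5},n^2)$ or $(h,p)=(n^{-1/2},n)$. Every printed hypothesis of Theorem~1 of HY holds, with $R_q=1$. Since $\|\hat\Pi^0-\Pi\|_F^2\to2$ in probability, the bound on the initial error asserted in their Lemma~1 also fails for the global minimizer.

The second example concerns the growth of $p$ when the bandwidth decreases very slowly.

\begin{proposition}\label{prop:growth}
Let $d=L=R_q=1$, $t=1/2$ and $\sigma=0$, and let $f$ and $K$ be uniform densities. Let $\bX(s)=(2\xi_1,\xi_2,\dots,\xi_p)^\T$ with independent standard normal $\xi_j$. Take $m_i=m=\lfloor(\log n)^{1/2}\rfloor$, $h=m^{-2}$, $\log p\asymp nm^{-3/2}$, $\rho=\delta$ and $\gamma=\delta^{1/2}$. Then $\delta\to0$ and $\log p=o(n/m+nh)$, but the estimator of case (i) satisfies $P\{\dist(U,\hat U)=1\}\to1$.
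\end{proposition}

\section{Concluding remarks}

The rate for dynamic PCA is the error of one smoothed covariance entry multiplied by the number of relevant variables. The design enters only through the total absolute weight given to each subject, so the proof applies to other local smoothers that satisfy \eqref{eq:repro} and the bounds of Lemma~\ref{lem:weights}. In case (i), the proof of the rate uses only $\|\hat U^0\|_1\le L$ and $F(\hat U^0)\le F(U)$. We do not address whether a particular manifold optimization algorithm finds such a point.

\appendix
\section*{Appendix}
\numberwithin{equation}{section}

\section{Auxiliary lemmas}

The first lemma consists of the curvature and alignment inequalities of \citet{vl}, in the form we need.

\begin{lemma}\label{lem:basic}
Let $V\in\St$ and $D=\|VV^\T-\Pi\|_F$.
\begin{itemize}
\item[(a)] If $F(V)\le F(UQ)$ for a $d\times d$ orthogonal matrix $Q$, then
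\[
gD^2/2\le\langle W,VV^\T-\Pi\rangle+\rho(\|UQ\|_1-\|V\|_1).
\]
\item[(b)] Some orthogonal $Q$ satisfies $\|V-UQ\|_F\le D$.
\end{itemize}
\end{lemma}

\begin{proof}
Note that $D^2=2(d-\|U^\T V\|_F^2)$. The numbers $\beta_k=\|V^\T\bu_k\|_2^2$ lie in $[0,1]$ and sum to $d$, so $\sum_{k\le d}(1-\beta_k)=\sum_{k>d}\beta_k=D^2/2$. Since $\Pi-VV^\T$ has trace zero,
\[
\langle\Gamma,\Pi-VV^\T\rangle=\sum_{k\le d}\lambda_k(1-\beta_k)-\sum_{k>d}\lambda_k\beta_k\ge gD^2/2 .
\]
Substituting $\hat\Sigma=\Gamma+W$ in $F(V)\le F(UQ)$ gives (a). For (b), take a singular value decomposition $U^\T V=P_1\mathrm{diag}(\nu_k)P_2^\T$ and put $Q=P_1P_2^\T$. As $0\le\nu_k\le1$, we have $\|V-UQ\|_F^2=2\sum_k(1-\nu_k)\le2\sum_k(1-\nu_k^2)=D^2$.
\end{proof}

For the remaining lemmas, put
\[
a_i=\sum_l|w_{il}|,\qquad \kappa=\bar mh,\qquad v=\frac1{Nh}+\frac1n=\frac{1+\kappa}{n\kappa},\qquad \eta=(v\log p)^{1/2}.
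\]
Thus $\delta=\eta+h^2$, and $\delta\to0$ implies $h\to0$ and $Nh\to\infty$.

\begin{lemma}\label{lem:weights}
Under Assumptions \ref{a:kernel} and \ref{a:irr}, the weights are well defined with probability tending to one, and
\begin{equation}\label{eq:a12}
\sum_ia_i=O_p(1),\qquad \sum_ia_i^2=O_p(v).
\end{equation}
If $\log p=O(n^\tau)$ with $\tau<1$, then also
\begin{equation}\label{eq:amax}
\max_ia_i=O_p(v/\eta).
\end{equation}
\end{lemma}

\begin{proof}
Let $\phi(z)=K(z)f(t+hz)$, with $f=0$ outside $[0,1]$. For $r=0,1,2$, the variable $S_r$ has bounded mean $s_r=\int z^r\phi(z)\,dz$ and variance $O\{1/(Nh)\}$. When $h\le1/2$, we have $\phi\ge cK$ on at least one of $[-1,0]$ and $[0,1]$, and $K$ has mass $1/2$ on each. Hence
\[
s_0s_2-s_1^2=\frac12\iint(z-z')^2\phi(z)\phi(z')\,dz\,dz'\ge c .
\]
By Chebyshev's inequality, with probability tending to one the $S_r$ are bounded and $S_0S_2-S_1^2\ge c/2$. On this event \eqref{eq:w} gives
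\[
a_i\le CN_i/(n\kappa)\quad\text{for all }i,\qquad\text{where } N_i=\#\{l:|z_{il}|\le1\}.
\]
Each $N_i$ is binomial with mean at most $C_0\kappa$, for a constant $C_0$. Thus $E\sum_iN_i\lesssim n\kappa$ and $E\sum_iN_i^2\lesssim n(\kappa+\kappa^2)=(n\kappa)^2v$. Markov's inequality gives \eqref{eq:a12}.

Next, $P(N_i\ge k)\le E\binom{N_i}{k}\le(eC_0\kappa/k)^k$ for every positive integer $k$. Take $k=\lceil eC_0(1+\kappa)/\eta\rceil$, which tends to infinity. Then
\[
P\Big(\max_iN_i\ge k\Big)\le n\Big(\frac{\eta\kappa}{1+\kappa}\Big)^k\le n\Big(\frac{\log p}{n}\Big)^{k/2}\to0 .
\]
Since $k/(n\kappa)\lesssim v/\eta$, this proves \eqref{eq:amax}.
\end{proof}

\begin{lemma}\label{lem:cov}
Under Assumptions \ref{a:tail}--\ref{a:kernel}, \eqref{eq:a12} implies $\|W_{JJ}\|_F=O_p(|J|\delta)$, where $W_{JJ}$ is the submatrix indexed by $J$. If \eqref{eq:amax} also holds, then $\|W\|_\infty=O_p(\delta)$.
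\end{lemma}

\begin{proof}
Let $E_*$ denote expectation given the sampling times. Add a constant coordinate $y_{i0l}=1$, so that means are also second moments. For $0\le j\le p$ and $1\le k\le p$ we have $E_*(y_{ijl}y_{ikl})=\omega_{jk}(t_{il})$, where $\omega_{0k}=\mu_k$ and $\omega_{jk}=\sigma_{jk}+\mu_j\mu_k+\sigma^21\{j=k\}$ for $j\ge1$. These functions have bounded second derivatives, because bounds on $\mu_j$ and $\mu_j''$ also bound $\mu_j'$. Define
\[
\Delta_{jk}=\sum_{i,l}w_{il}y_{ijl}y_{ikl}-\omega_{jk}(t),\qquad
T_{jk}=\sum_{i,l}w_{il}Z_{il},\qquad Z_{il}=y_{ijl}y_{ikl}-\omega_{jk}(t_{il}).
\]
Taylor's theorem and \eqref{eq:repro} give $\max_{j,k}|\Delta_{jk}-T_{jk}|\le Ch^2\sum_ia_i=O_p(h^2)$.

By Assumption~\ref{a:tail}, $E_*\exp(c|Z_{il}|)\le C$. Since $E_*Z_{il}=0$ and $e^x\le1+x+x^2e^{|x|}$, we get $E_*\exp(\theta Z_{il})\le\exp(C\theta^2)$ for $|\theta|\le c$, with new constants. If $a_i>0$ and $|\theta|a_i\le c$, Jensen's inequality yields
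\[
E_*\exp\Big(\theta\sum_lw_{il}Z_{il}\Big)
\le\sum_l\frac{|w_{il}|}{a_i}E_*\exp\{\theta a_i\,\mathrm{sign}(w_{il})Z_{il}\}
\le\exp(C\theta^2a_i^2).
\]
The subjects are conditionally independent, so
\begin{equation}\label{eq:mgf}
E_*\exp(\theta T_{jk})\le\exp\Big(C\theta^2\sum_ia_i^2\Big),\qquad|\theta|\le c/\max_ia_i .
\end{equation}
To pass to $W$, write $\Delta=(\Delta_{jk})_{j,k\ge1}$ and $\bb=(\Delta_{0k})_{k\ge1}=\hat\bmu-\bmu$. Then
\begin{equation}\label{eq:W}
W=\Delta-\bmu\bb^\T-\bb\bmu^\T-\bb\bb^\T,\qquad\|\bmu\|_\infty\le C .
\end{equation}

Letting $\theta\to0$ in \eqref{eq:mgf} gives $E_*T_{jk}^2\lesssim\sum_ia_i^2$, so $\max_{j,k}E_*\Delta_{jk}^2=O_p(\delta^2)$. The set $J$ is nonrandom. The conditional Markov inequality therefore gives $\|\Delta_{JJ}\|_F=O_p(|J|\delta)$ and $\|\bb_J\|_2=O_p(|J|^{1/2}\delta)$, and \eqref{eq:W} proves the first claim.

For the second, bound $\exp(\theta\max_{j,k}|T_{jk}|)$ by the sum of all $\exp(\pm\theta T_{jk})$. With $\ell=\log\{2p(p+1)\}$, Jensen's inequality and \eqref{eq:mgf} give $E_*\max_{j,k}|T_{jk}|\le\ell/\theta+C\theta\sum_ia_i^2$ for $0<\theta\le c/\max_ia_i$. Take $\theta$ to be the smaller of $(\ell/\sum_ia_i^2)^{1/2}$ and $c/\max_ia_i$. Then
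\[
E_*\max_{j,k}|T_{jk}|\lesssim\Big(\ell\sum_ia_i^2\Big)^{1/2}+\ell\max_ia_i=O_p(\eta).
\]
Hence $\max_{j,k}|\Delta_{jk}|=O_p(\delta)$, and \eqref{eq:W} completes the proof.
\end{proof}

\section{Proofs of main results}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:support}]
By \eqref{eq:sparse} and the subadditivity of $x\mapsto x^{q/2}$,
\[
|J|(2\gamma)^{q/2}\le\sum_{j\in J}\Big(\sum_kU_{jk}^2\Big)^{q/2}\le\sum_{j,k}|U_{jk}|^q\le dR_q .
\]
An orthogonal projection $P$ satisfies $P_{jj}^{1/2}=\|P\be_j\|_2$. If $\|\hat\Pi^0-\Pi\|_F^2\le\gamma/6$, then
\[
\big|(\hat\Pi^0_{jj})^{1/2}-\Pi_{jj}^{1/2}\big|\le(\gamma/6)^{1/2}<(\sqrt2-1)\gamma^{1/2}.
\]
Thus $\hat\Pi^0_{jj}>\gamma$ for $j\in J$, and $\hat\Pi^0_{jj}<\gamma$ for $j\notin J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:irr}]
\emph{Selection.} Put $D_0=\|\hat\Pi^0-\Pi\|_F$. The entries of $U$ lie in $[-1,1]$, so \eqref{eq:sparse} gives $\|U\|_1\le dR_q$. In case (i), $U$ is therefore feasible. Lemma~\ref{lem:basic}(a) with $Q=I_d$, together with $\|VV^\T\|_1\le\|V\|_1^2$, yields
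\begin{equation}\label{eq:init}
gD_0^2/2\le2L^2\|W\|_\infty+\rho(dR_q-\|\hat U^0\|_1).
\end{equation}
By Lemmas \ref{lem:weights} and \ref{lem:cov}, $D_0^2=O_p(L^2\delta)=o_p(\gamma)$. In case (ii), $D_0^2=o_p(\gamma)$ because $\gamma\to0$. In both cases Lemma~\ref{lem:support} gives $P(\hat J=J)\to1$.

\emph{Refit.} Suppose that $\hat J=J$. Put $D=\|\hat U\hat U^\T-\Pi\|_F$, and choose $Q$ by Lemma~\ref{lem:basic}(b) with $V=\hat U$. Both $\hat U$ and $UQ$ vanish outside the rows in $J$, so $F(\hat U)\le F(UQ)$. Lemma~\ref{lem:basic}(a) and the Cauchy--Schwarz inequality give
\[
gD^2/2\le\|W_{JJ}\|_F\,D+\rho\|UQ-\hat U\|_1\le\big\{\|W_{JJ}\|_F+\rho(d|J|)^{1/2}\big\}D .
\]
Since $d\le|J|$ and $\rho\lesssim\delta$, the first parts of Lemmas \ref{lem:weights} and \ref{lem:cov} show that $D=O_p(|J|\delta)$. Finally, $|J|\lesssim\gamma^{-q/2}\lesssim\delta^{-q/2}$ by Lemma~\ref{lem:support} and \eqref{eq:tune}.
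\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:local}]
By Lemmas \ref{lem:weights} and \ref{lem:cov}, we can choose $C_\alpha$ so that $4L\|W\|_\infty<C_\alpha\delta$ with probability at least $1-\alpha$ for large $n$. On this event, $\|\hat U^0\|_1=L=2dR_q$ would make the right side of \eqref{eq:init} negative. Hence $\|\hat U^0\|_1<L$, and $\hat U^0$ minimizes $F$ on one of its neighborhoods in $\St$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:common}]
All subjects have the same weights, so $a_i\le C/n\le Cv$. This gives \eqref{eq:a12} and \eqref{eq:amax}, which are all that the proof of Theorem~\ref{thm:irr} takes from Lemma~\ref{lem:weights}.
\end{proof}

To check the sufficient condition stated after Assumption~\ref{a:common}, write $z_l=(t_l-t)/h$ and $K_l=K(z_l)$. Expanding \eqref{eq:w} gives
\[
\sum_{i,l}|w_{il}|\le\frac{2\sum_{l,l'}K_lK_{l'}|z_l-z_{l'}|}{\sum_{l,l'}K_lK_{l'}(z_l-z_{l'})^2}.
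\]
Distinct $z_l$ are at least $c/(mh)$ apart, so the ratio is $O(mh)$. This settles the case of bounded $mh$. Once $mh$ exceeds a large constant, the numerator is $O\{(mh)^2\}$. The denominator is then at least $c(mh)^2$, because two separated intervals on which $K\ge c$ each contain at least $cmh$ of the $z_l$.

\section{Proofs for the counterexamples}

\begin{proof}[Proof of Proposition~\ref{prop:global}]
Here $\Gamma=I_p+\be_1\be_1^\T$, and $\varepsilon=\|W\|_\infty=O_p(\delta)$ by Lemmas \ref{lem:weights} and \ref{lem:cov}. Let $B$ be $\hat\Sigma$ without its first row and column, and let $\Lambda$ be the largest eigenvalue of $B$. Since $\hat\Sigma=\sum_{i,l}w_{il}(\by_{il}-\hat\bmu)(\by_{il}-\hat\bmu)^\T$, the rank of $B$ is at most $\sum_iN_i=O_p(Nh)=O_p(p^{1/2})$. Its trace is at least $(p-1)(1-\varepsilon)$. Hence $\Lambda>0$ with probability tending to one, and $1/\Lambda=O_p(p^{-1/2})$.

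Compare $\bx=\hat U^0$ with a leading unit eigenvector of $B$, extended by a zero first coordinate. Every unit vector has $l_1$ norm at most $p^{1/2}$, so
\[
\Lambda-\rho p^{1/2}\le\bx^\T\hat\Sigma\bx\le2+\varepsilon+2\varepsilon p^{1/2}+(1-x_1^2)\Lambda .
\]
Thus $x_1^2=O_p(p^{-1/2}+\delta)=O_p(\delta)$, as $p^{-1/2}\lesssim1/(Nh)\lesssim\delta$. Because $\delta=o(\gamma)$, we have $P(1\in\hat J)\to0$. When $1\notin\hat J$, any refit is orthogonal to $U=\be_1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:growth}]
Substitution gives $\delta\asymp m^{-1/4}$ and $\log p=o(n/m)$. Since $(S_0,S_1,S_2)\to(1,0,1/3)$ in probability, the weights in the window are uniformly $\{1+o_p(1)\}/(2Nh)$. Also $n(2h)^m\to\infty$. So, with probability tending to one, some subject has all $m$ sampling times in the window. Let $i$ be the first such subject. Its weight satisfies $a_i\asymp m^2/n\to0$.

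Choose $j\ge2$ to maximize $\xi_{ij}^2$. Then $\xi_{ij}^2\ge\log p$ with probability tending to one. Given the sampling times, the other subjects are independent of this choice, so $\hat\mu_j=a_i\xi_{ij}+O_p(1)$. Therefore
\[
\hat\Sigma_{jj}\ge a_i\xi_{ij}^2-\hat\mu_j^2\ge a_i(1-2a_i)\xi_{ij}^2-O_p(1)\ge cm^{1/2}-O_p(1),
\]
whereas $\hat\Sigma_{11}=O_p(1)$ by the first parts of Lemmas \ref{lem:weights} and \ref{lem:cov}. For $L=1$ the feasible set is $\{\pm\be_1,\dots,\pm\be_p\}$, so the first step picks a largest diagonal entry of $\hat\Sigma$. With probability tending to one, $\hat J$ is then a single index other than $1$.
\end{proof}

\end{document}
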